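# Ungilding the Lily: a Grid Argument for the Convergence of the Univariate Nelder-Mead Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nazareth and Tseng proved that their golden-section variant of the Nelder-Mead algorithm converges linearly on every unimodal function of one variable that has a minimum point. We give a short proof based on one observation: when the algorithm contracts, its best vertex is the best point of an entire grid. The proof needs no golden-section triples and applies to all parameter choices with reflection coefficient 1. We also prove directly their multivariate theorem for the safeguarded algorithm, under their assumptions on the objective. For that theorem we correct one acceptance test, and we assume a reflection coefficient of at least 1 and a shape measure invariant under translation and scaling.

**Key Words.** Nelder-Mead algorithm, direct search, unimodal function, linear convergence.

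## 1 Introduction

The Nelder-Mead (NM) algorithm [6] seeks a minimum of a function $f$ of $n$ real variables by moving a simplex according to comparisons of function values. For $n=2$ it can converge to a non-stationary point of a strictly convex function, as McKinnon [4] showed. For $n=1$ and strictly convex $f$ with bounded level sets, Lagarias et al. [2] proved convergence for a wide range of parameters, with a linear rate when the reflection coefficient is 1.

Nazareth and Tseng [5] chose the parameters to be powers of the golden ratio. Their main result [5, Theorem 1] is that the resulting *NM-GS algorithm* converges on unimodal functions of one variable. Their proof maintains a bracketing triple of points whose spacing has one of three ratios. It follows this triple through the possible outcomes of an iteration, sometimes looking two iterations ahead.

Here we replace that case analysis by a single inequality. After a contraction of a simplex of diameter $d$, the next run of successful steps has total length less than $d$. This bounds both the number of those steps and the diameters they produce. The resulting Theorem 1 contains [5, Theorem 1] and covers every parameter choice with reflection coefficient 1, including the standard one. Comparing diameters from one contraction to the next is a plan already used in [2, Section 4], and grids are a familiar tool in pattern search [1, 8]. Our contribution is to link the two by Lemma 1, so that no bracket has to be carried along.

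The multivariate result [5, Theorem 2] is deduced in [5] from Tseng's theory of fortified descent [7]. For completeness we prove it directly, in the corrected and restricted form described in Section 4. That proof uses standard sufficient-descent ideas, for which we claim no novelty. Neither of our proofs relies on a cited result.

Below, a simplex is identified with its vertex set $S$, and $\mathrm{diam}(S)$ is its Euclidean diameter. For distinct reals $x,y$ in either order, $(x,y]$ is the segment between them with $y$ included and $x$ excluded. A positive sequence tends to zero *linearly* if it is bounded by a geometric sequence with ratio less than 1.

## 2 Unimodal Functions and Grids

We call $f:\Re\to\Re$ *unimodal* if, for some $-\infty\le p\le p'\le\infty$, it is strictly decreasing for $x\le p$, constant for $p\le x\le p'$, and strictly increasing for $x\ge p'$. Continuity is not required. Strictly unimodal, strictly monotone and convex functions are all included. The term is not defined in [5]; Note 4 explains our choice.

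The set $M=[p,p']\cap\Re$ of minimum points is closed, and it is empty only when $f$ is strictly monotone. Moreover,

$$f(y)<f(x)\quad\Longrightarrow\quad f(z)<f(x)\ \ \text{for all } z\in(x,y]. \tag{1}$$

Indeed, suppose by symmetry that $x<y$. Then $x<p$. If $z\le p$ then $f(z)<f(x)$, and otherwise $f(z)\le f(y)<f(x)$. Property (1) is known as strict, or semistrict, quasiconvexity [3].

**Lemma 1** *Let $f$ be unimodal, let $d>0$, and suppose that $f(b\pm d)\ge f(b)$. If $f(y)<f(x)\le f(b)$, then $|y-x|<d$.*

**Proof.** No point $z$ of the grid $b+d\mathbb Z$ has $f(z)<f(b)$, since $(b,z]$ would contain $b-d$ or $b+d$, contrary to (1). By (1) again, $f<f(b)$ throughout $(x,y]$. This half-open segment therefore misses the grid, so it is shorter than $d$. ∎

## 3 The Nelder-Mead Algorithm and Its Golden-Section Variant

We use the generic algorithm of [5], with parameters

$$-1<\mu_{ic}<0<\mu_{oc}<\mu_r<\mu_e,\qquad 0<\mu_s<1,\qquad 0<\theta<1 .$$

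**Algorithm 1** *Start from a nondegenerate simplex $S^{(0)}$ in $\Re^n$. Iteration $k$ obtains $S^{(k+1)}$ from $S=S^{(k)}$ as follows.*

1. **Sort:** Label the vertices so that the values $f_i=f(x_i)$ satisfy $f_1\le\dots\le f_{n+1}$, breaking ties arbitrarily.
2. **Reflect:** Pick weights $\omega_1,\dots,\omega_n\ge\theta/n$ with sum 1, and put
$$x^{(k)}=\sum_{i=1}^n\omega_ix_i,\qquad x[\mu]=x^{(k)}+\mu\,(x^{(k)}-x_{n+1}).$$
Let $S[\mu]$ be $S$ with $x[\mu]$ in place of $x_{n+1}$. Write $f_r,f_e,f_{oc},f_{ic}$ for $f(x[\mu])$ at $\mu=\mu_r,\mu_e,\mu_{oc},\mu_{ic}$. If $f_r<f_n$, go to Step 3. Otherwise go to Step 4a if $f_r<f_{n+1}$, and to Step 4b if not.
3. **Expand:** The new simplex is $S[\mu_e]$ if $f_r<f_1$ and $f_e\le f_r$, and is $S[\mu_r]$ otherwise.
4. **Contract:** (a) The new simplex is $S[\mu_{oc}]$ if $f_{oc}\le f_r$. (b) The new simplex is $S[\mu_{ic}]$ if $f_{ic}<f_{n+1}$. If the applicable test fails, go to Step 5.
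5. **Shrink:** The new simplex is $x_1+\mu_s(S-x_1)$.

**Note 1:** With $\alpha=(\sqrt5-1)/2$, the NM-GS algorithm is the case
$$(\mu_{ic},\mu_{oc},\mu_r,\mu_e,\mu_s)=(-\alpha^2,\ \alpha,\ 1,\ 1/\alpha,\ \alpha^2).$$
The standard choice is $(-\frac12,\frac12,1,2,\frac12)$. In [5] the value $\theta=1$ is nominally allowed, but the weights there must exceed $\theta/n$, which forces $\theta<1$.

## 4 Safeguards for the Multivariate Case

This section is needed only for Theorem 2. Let $\mathrm{von}(S)$ be a continuous nonnegative function of the vertices that vanishes exactly on degenerate simplices. We assume that it is unchanged by the maps $x\mapsto a+tx$ with $t\ne0$. This invariance is used implicitly in [5], and it holds for the example given there, $n!\,\mathrm{vol}(S)/\mathrm{diam}(S)^n$.

**Algorithm 2** *Fix $0<\nu\le\mathrm{von}(S^{(0)})$. Fix continuous functions $\sigma,\beta:[0,\infty)\to[0,\infty)$ that are $o(t)$ as $t\to0$, with $\inf_{t\ge a}\sigma(t)>0$ for every $a>0$. Put $d=\mathrm{diam}(S)$ and $\bar f=\sum_{i=1}^n\omega_if_i$, and change Algorithm 1 in two ways.*

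1. The test $f_r<f_n$ becomes
$$f_r\le f_n-\max\{\sigma(d),\ \theta(f_{n+1}-\bar f)-\beta(d)\}. \tag{2}$$
The tests in Step 4 become $f_{oc}\le f_r-\sigma(d)$ and $f_{ic}\le f_{n+1}-\sigma(d)$. Accepting $S[\mu_e]$, $S[\mu_{oc}]$ or $S[\mu_{ic}]$ also requires that its von-value be at least $\nu$.
2. If $\mathrm{von}(S[\mu_r])<\nu$ in Step 2, test instead whether
$$f(2x_1-x_{n+1})\le f_1-\max\{\sigma(d),\ \theta(f_{n+1}-f_1)-\beta(d)\}. \tag{3}$$
If so, the new simplex is $2x_1-S$, and we call the iteration a *flip*. If not, go to Step 5.

**Note 2:** The test [5, (14)] is printed with "min" where (3) has "max". This appears to be a misprint, since with "min" the convergence theorem is false. Take $n=3$, $f(x)=\|x\|^2$, $\mu_r=1$, $\omega_i=1/3$, $\beta(t)=10^6t^2$, the volume-based von above, and
$$S^{(0)}=S=\{(0,0,0),\ (1,0,0),\ (0,1,0),\ (\tfrac23,\tfrac23,2)\},\qquad \nu=\mathrm{von}(S).$$
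The reflected point is $(0,0,-2)$. Reflection preserves the volume and raises the squared diameter from $44/9$ to $5$, so the flip test is applied. With "min" it succeeds, and by symmetry the simplices alternate between $S$ and $-S$ forever.

## 5 Convergence

In this section $d_k=\mathrm{diam}(S^{(k)})$. We begin with the main result.

**Theorem 1** *Let $n=1$ and let $f$ be unimodal. Let $\{(S^{(k)},x^{(k)})\}$ be generated by Algorithm 1 with $\mu_r=1$, for instance by the NM-GS algorithm. If $f$ has no minimum point, then $d_k\to\infty$. Otherwise $d_k\to0$ linearly and $\{x^{(k)}\}$ converges to a minimum point of $f$.*

**Proof.** If $M$ is empty, then $f$ is strictly monotone, so every iteration expands and $d_k=\mu_e^kd_0\to\infty$. Assume from now on that $M$ is nonempty.

Since $n=1$, the point $x^{(k)}$ is the best vertex of $S^{(k)}$, and it is also a vertex of $S^{(k+1)}$. Hence $f(x^{(k)})$ is nonincreasing and $|x^{(k+1)}-x^{(k)}|\le d_{k+1}$. Iterations are of two kinds.

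- An *advance* ($f_r<f_1$) moves $x^{(k)}$ away from the other vertex, by the distance $d_{k+1}\in\{d_k,\mu_ed_k\}$, and strictly lowers its value. Consecutive advances have the same direction.
- A *contraction* ($f_r\ge f_1$, shrinks included) has $f(x^{(k)}\pm d_k)\ge f(x^{(k)})$, because the two points $x^{(k)}\pm d_k$ are $x_2$ and $x[1]$. It gives $d_{k+1}=\gamma d_k$ with $\gamma\in\Gamma=\{-\mu_{ic},\mu_{oc},\mu_s\}\subset(0,1)$.

There is a first contraction $k_0$, since $f$ cannot keep decreasing along an unbounded monotone sequence when $M\neq\emptyset$.

Let $k$ be any contraction, and suppose that iterations $k+1,\dots,k+m$ are advances, with $m\ge1$. Lemma 1, with $b=x^{(k)}$ and $d=d_k$, gives

$$d_{k+2}+\dots+d_{k+m+1}=|x^{(k+m+1)}-x^{(k+1)}|<d_k. \tag{4}$$

Each term is at least $d_{k+1}\ge d_k\min\Gamma$, so $m<1/\min\Gamma$. Thus there is a next contraction $l$, and $l-k\le N=\lceil1/\min\Gamma\rceil$.

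For $k<j\le l$, the ratio $d_j/d_k$ has the form $\gamma\mu_e^i$ with $\gamma\in\Gamma$ and an integer $i\ge0$. This ratio is less than 1, directly if $j=k+1$ and by (4) otherwise. As $\mu_e>1$, only finitely many numbers of this form are less than 1. Let $q<1$ be the largest. Then $d_j\le qd_k$ for $k<j\le l$, and induction over the contractions gives

$$d_j\le q^{(j-k_0)/N}d_{k_0}\qquad(j\ge k_0).$$

The steps $|x^{(j+1)}-x^{(j)}|$ are therefore summable, so $\{x^{(j)}\}$ converges. At each contraction $k$, either $x^{(k)}\in M$, or Lemma 1 with $x=b=x^{(k)}$ and $y\in M$ puts $x^{(k)}$ within $d_k$ of $M$. Since $M$ is closed, the limit lies in $M$. ∎

**Note 3:** For the standard parameters, $q=1/2$ and $N=2$. For NM-GS, $q=\alpha$ and $N=3$. The sharper rate obtained in the proof in [5] also follows from (4). For NM-GS each term of (4) is $\alpha d_k$ or $\alpha^2d_k$. Since $\alpha+\alpha^2=1$, the case $m=2$ forces both terms to equal $\alpha^2d_k$. Hence $d_j\le\alpha^{(j-k_0)/2}d_{k_0}$ for all $j\ge k_0$.

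**Note 4:** Two looser readings of "unimodal" would make the theorem false, for NM-GS as well. First, plateaus above the minimum must be excluded. For the quasiconvex function $\min\{|x|,1\}$ and $S^{(0)}=\{10,11\}$, every simplex lies in $[10,11]$. Second, the infimum must be attained if $f$ turns from decreasing to increasing. Let $f(x)=x$ for $x>0$ and $f(x)=1-x$ for $x\le0$, and take $S^{(0)}=\{1,2\}$. Then (1) holds and iteration 0 is a contraction. The argument above gives $d_k\to0$, although $f$ has no minimum point.

We turn to Algorithm 2. Recall that $f$ is *quasiconvex* if its values on any segment are at most the larger of its values at the endpoints.

**Theorem 2** *Let $f:\Re^n\to\Re$ be continuously differentiable, quasiconvex and bounded below. Let it be uniformly continuous on $L=\{x:f(x)\le\min_{S^{(0)}}f\}$. Let $\{(S^{(k)},x^{(k)})\}$ be generated by Algorithm 2, as stated in Section 4, with $\mu_r\ge1$. Then $d_k\to0$ and $\nabla f$ vanishes at every cluster point of $\{x^{(k)}\}$.*

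**Proof.** Let $F_k$ be the sum, and $\ell_k$ the minimum, of $f$ over $S^{(k)}$. Every iteration keeps the vertex $x_1$, so $\ell_k$ decreases to a finite limit $\ell$. Also $\mathrm{von}(S^{(k)})\ge\nu$ and $d_{k+1}\le(1+\mu_e)d_k$ for all $k$. The iterations have the following effects.

- Replacing $x_{n+1}$ in Step 3 or 4 lowers $F_k$ by at least $\sigma(d_k)$.
- A shrink does not raise $F_k$, by quasiconvexity.
- A flip lowers $\ell_k$ by at least $\sigma(d_k)$ and preserves the diameter.

We first show that $F_k$ converges. It is at least $(n+1)\ell$ and can rise only at flips, so we may assume there are infinitely many flips. Then $\ell<\ell_0$, and $d_k\to0$ along the flips. Fix $0<\epsilon<\ell_0-\ell$. After a sufficiently late flip, no vertex has value above $\ell+\epsilon$. Otherwise the edge from that vertex to $x_1$ would contain a point of value $\ell+\epsilon$. This point and $x_1$ would both lie in $L$, within $d_k$ of each other, with $f(x_1)<\ell+\epsilon/2$, contradicting uniform continuity. Hence $F_k\le(n+1)(\ell+\epsilon)$ for all large $k$, and $F_k\to(n+1)\ell$.

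As $F_k$ and $\ell_k$ both converge, $\sigma(d_k)$ tends to zero along the iterations other than shrinks, and therefore so does $d_k$. Thus $d_{k+1}\le\mu_sd_k+\epsilon_k$ with $\epsilon_k\to0$, which gives $d_k\to0$.

Now suppose that $x^*$ is a cluster point with $g=\nabla f(x^*)\ne0$. Consider an iteration whose simplex $S$, of diameter $d$, lies in the ball $B$ of radius $\delta$ about $x^*$. Write $o(d)$ for terms whose ratio to $d$ tends uniformly to zero as $\delta\to0$. For vertices, centroid and trial points we have $f(u)-f(v)=g^T(u-v)+o(d)$.

The simplices with $x_1=0$, diameter 1 and von-value at least $\nu$ form a compact set and are nondegenerate. By invariance, $\max_i|g^T(x_i-x_1)|/d$ is therefore bounded away from zero. So there is a $c>0$ such that, for all small $\delta$,

$$f_{n+1}-f_1\ \ge\ f_{n+1}-\bar f\ \ge\ \frac\theta n(f_{n+1}-f_1)\ \ge\ cd .$$

Furthermore,

$$f_r=\bar f-\mu_r(f_{n+1}-\bar f)+o(d),\qquad f(2x_1-x_i)=f_1-(f_i-f_1)+o(d).$$

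We have $\bar f\le f_n$, $\theta<1\le\mu_r$, $\sigma(d)=o(d)$ and $\beta\ge0$. Hence both (2) and (3) hold once $\delta$ is small, and the iteration is a reflection, an expansion or a flip. None of these reduces the volume. By the last display, each lowers $F_k$ by at least $2cd+o(d)$, which is at least $cd$ for small $\delta$. Fix such a $\delta$.

The volumes are positive and tend to zero, so the simplices cannot stay in $B$ from some index on. Let $k$ run through a subsequence with $x^{(k)}\to x^*$ and $S^{(k)}\subset B$, and let $j>k$ be the first index with $S^{(j)}\not\subset B$. Consecutive simplices share a vertex, so

$$\delta\le\|x^{(k)}-x^*\|+d_k+\dots+d_j\le\|x^{(k)}-x^*\|+\frac{F_k-F_j}{c}+d_j .$$

The right side tends to zero, a contradiction. ∎

The assumption $\mu_r\ge1$ covers NM-GS, for which the safeguards were introduced, and also the standard parameters. It is not stated in [5, Theorem 2], but some such restriction is necessary. If $n=1$ and $\mu_e<1$, the diameters decrease geometrically for every $f$, so a distant minimum point cannot be reached. We make no claim for the intermediate range $\mu_r<1\le\mu_e$.
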